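# A Single Relationship-Based Rule Can Force Near-Exhaustive Black-Box Exploration, Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

An auditor who knows the relationships stored in a system, but not its policy, can recover the authorizations by submitting every access request. Black-box policy learning aims to do better. We show that, in the worst case, a polynomial-time learner that cannot change the relationships saves almost nothing, assuming local pseudorandom generators with polynomial stretch. For every $\varepsilon>0$, we construct system graphs with $m$ users, $m$ resources, and at most $m^{1+\varepsilon}$ entities and relationships in all. On these graphs, one hidden relationship-based access control (ReBAC) rule of length at most $m^\varepsilon$ makes a $1-o(1)$ fraction of the $m^2$ decisions pseudorandom. Exact learning then takes $(1-o(1))m^2$ requests, and no efficient policy miner can substantially compress even the complete access matrix. The same holds for policies with constantly many automaton states and patterns of constant length, if $m^\varepsilon$ relationship labels are allowed. We also show that the obstacle depends on requests having many paths. When each request has at most $m^\varepsilon$ paths, policies and graphs of these sizes can be learned to any constant error in polynomial time from $m^{3/2+O(\varepsilon)}$ random requests.

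CCS Concepts: • **Security and privacy** → **Access control**; • **Theory of computation** → **Query learning**

Additional Key Words and Phrases: Relationship-based access control, black box, policy mining, pseudorandomness, lower bounds

## 1 INTRODUCTION

A **relationship-based access control** (**ReBAC**) policy permits a request when the user is joined to the resource by a path with a permitted sequence of labels. A short policy can thus determine a very large access matrix. This suggests that an undocumented policy should be recoverable from a small part of the matrix.

Iyer and Masoumzadeh [20] made this goal precise. Their learner knows the system graph, treats the decision point as a black box, and tries to minimize the number of access requests. They prove it correct under two conditions on the input, and they report large savings in experiments. Their correctness guarantee, however, relies on an equivalence oracle that may inspect the whole access space. This leaves the motivating question open: *can an efficient learner always avoid exhaustive exploration?*

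Known hardness results for learning automata do not answer this question. They spend at least one entity on each hard example, whereas a graph with $m$ entities can support about $m^2$ requests. They are therefore consistent with a learner that needs only a few requests per relationship. Indeed, a small graph must route many requests through the same entities, and we will see that a learner can sometimes exploit this sharing.

In this article, we answer the question negatively for polynomial-time learners that cannot change the graph. Assuming local pseudorandom generators, we construct graphs with $m$ users, $m$ resources, and total size $m^{1+\varepsilon}$ on which almost the entire access matrix of a single rule is pseudorandom. The instances satisfy both input conditions of [20]. To predict a $1-\eta$ fraction of the decisions, a learner must submit

$$(1-2\eta-o(1))\,m^2$$

requests. The constant is optimal, since submitting about that many requests and guessing the rest achieves this accuracy. With unlimited computation, $O(m^\varepsilon/\eta)$ random requests would suffice [8].

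Our contributions are as follows. After reviewing related work (Section 2) and fixing the model (Section 3), we build a graph of nearly linear size in which, for almost every request, every path spells out that request a prescribed number of times (Section 4). This is the main step. We run a keyed computation along these paths and make the remaining requests uninformative (Section 5). We add one request that secures the input conditions without revealing the key (Section 6). We then prove the lower bound, its consequences for policy mining, and an $m^{2-\varepsilon}$ version from number-theoretic assumptions (Section 7). Finally, we give a learner that needs subquadratically many requests, and no equivalence oracle, on sparse graphs with few paths per request (Section 8).

## 2 BACKGROUND AND RELATED WORK

We compare our results with earlier work and identify the ideas that we borrow. We then state our assumptions.

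**Policy Learning and Mining.** The framework of [20] adapts Angluin's L\* algorithm [2] to access requests. ReBAC miners instead start from an access control list and seek a concise policy [9]. Lei and Tripunitara [22] study the computational hardness of PAC learning for several access control models, including ReBAC. Our question is quantitative: what fraction of the access space of one given graph must an efficient learner see?

**Hardness of Learning Paths and Automata.** Kearns and Valiant [21] showed that automata are cryptographically hard to predict. Daniely and Vardi [13] derived such hardness from local generators. Cohen [12] proved cryptographic hardness for a single path query, and ten Cate et al. [10] ruled out efficient PAC learning of path queries on a single database unless RP = NP. Placed in a system graph, these reductions give at most one hard request per entity. Quadratic lower bounds are known for exactly reconstructing a hidden sparse graph from path queries [26]. They hide an edge in an otherwise known structure and concern exact recovery. We are not aware of an earlier superlinear lower bound for approximate learning on a known sparse graph.

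**Graphs with Unique Paths.** The use of convexity to force a path to be straight goes back to Behrend [7], and Hesse [18] applied it to layered directed graphs. Alon, Moitra, and Sudakov [1], building on Fox and Loh [14], used concentration of distances to cover almost all pairs of a vertex set by nearly linearly many induced matchings. We use their grid and their concentration argument. We add a syndrome check that forces exact repetition along paths with any number of steps.

**Matrix Completion.** Our upper bound uses the max-norm generalization argument of Srebro and Shraibman [24]. We apply it after splitting each path in two, in the spirit of 2-hop covers [11].

### 2.1 Background on Pseudorandomness

We write $X\approx Y$ when every polynomial-size circuit family distinguishes $X$ from $Y$ with negligible advantage. Data independent of a challenge can be fixed as advice to a circuit, even if it cannot be sampled efficiently.

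**Assumption 1 (Local Generator).** There are constants $\gamma>0$ and $c_0$, and functions $\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\gamma}\rceil}$, such that each output bit depends on at most $c_0$ input bits and the output on a uniform seed is indistinguishable from uniform.

This assumption originates in Goldreich's candidate function [15] and is widely used in cryptography; see, e.g., [19]. Composing the generator a constant number of times and truncating gives a pseudorandom generator

$$P:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$$

in which each output bit depends on at most $c$ input bits, for a constant $c\ge2$. We fix $P$ and $c$.

**Assumption 2 (Shallow Pseudorandom Function).** There is a pseudorandom function $F_x:\{0,1\}^\kappa\to\{0,1\}$, with keys of length polynomial in $\kappa$, such that $(x,a)\mapsto F_x(a)$ has fan-in-two circuits of depth $O(\log\kappa)$.

Naor and Reingold [23] construct such functions from the decisional Diffie–Hellman assumption and from the hardness of factoring Blum integers. We call $F$ *subexponentially secure* if, for some $\gamma\in(0,1)$, oracle circuits of size $2^{\kappa^\gamma}$ have advantage at most $2^{-\kappa^\gamma}$.

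We use two classical results.

**Lemma 1 (Hard-Core Bit [17]).** *Let $(\psi,\zeta)$ be jointly distributed strings of polynomial length, with $\zeta\in\{0,1\}^\lambda$. Suppose that polynomial-size circuits compute $\zeta$ from $\psi$ with only negligible probability. Then $(\psi,\omega,\langle\omega,\zeta\rangle\bmod 2)\approx(\psi,\omega,\beta)$, where $\omega\in\{0,1\}^\lambda$ and $\beta\in\{0,1\}$ are independent and uniform.*

**Lemma 2 (Bounded-Width Programs [5]).** *A fan-in-two Boolean circuit of depth $D$ can be simulated by a branching program with five states and $2^{O(D)}$ instructions, each of which reads one fixed input bit.*

## 3 READ-ONLY LEARNING: REBAC MODEL & HIDDEN REQUESTS

In this section, we recall the policy model and define what it means for a system to hide its decisions.

**Definition 1 (System Graph and Policy).** A *system graph* $G=(V,E)$ has labeled edges $E\subseteq V\times V\times L$ and disjoint sets $U,R\subseteq V$ of users and resources. Its size is $|G|=|V|+|E|$. A *policy* $\Phi$ is a set of nonempty words over $L$ of length at most $N$, called *rules*. A word, or *pattern*, *matches* the request $(u,r)$ if it labels a path from $u$ to $r$. The *access matrix* $A\in\{0,1\}^{U\times R}$ has $A(u,r)=1$ exactly when some rule matches $(u,r)$.

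Paths may repeat vertices. This convention does not affect our lower bounds, whose graphs are acyclic. We allow intermediate entities, such as groups, that are neither users nor resources. Section 7.3 translates our bounds to the convention $V=U\cup R$ of [20].

**Definition 2 (Input Properties [20, Definition 5]).** An instance $(G,\Phi)$ has the *input properties* if:

1. every rule is the only rule that matches some request; and
2. every nonempty pattern of length at most $N$ that occurs in $G$ and is not a rule matches some denied request.

A *read-only learner* receives $G$ and $N$ and adaptively asks for entries of $A$. A *miner* receives $G$, $N$, and all of $A$. Both may be randomized, and both run in time polynomial in $|G|$. They may output a hypothesis in any language, provided that its access matrix can be computed from it and $G$ in polynomial time.

**Definition 3 (Hidden Requests).** Consider distributions on instances $(G,\Phi)$ with $|U|=|R|=m$ and $|G|=m^{O(1)}$, for infinitely many $m$. They *hide* $K\subseteq U\times R$ if $U$, $R$, $N$, $K$, and the entries of $A$ outside $K$ depend only on $m$, and

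$$(G,\ A|_K)\ \approx\ (G,\ \text{a uniform string of } |K| \text{ bits independent of } G).$$

## 4 SKELETON: REREADING A REQUEST IN A SMALL GRAPH

We want a path from $u$ to $r$ to evaluate a pseudorandom function at $(u,r)$. The evaluation needs several passes over the request. However, a vertex in a graph of size $m^{1+\varepsilon}$ can remember only about half of the bits of a request. The path must therefore guess the request again in each pass, and the graph must force the guesses to agree.

We represent users and resources as points of a grid. The path moves from $ku$ to $kr$ in $k$ passes, and each pass adds its guess for $r-u$ to the current position. A bound on the length of each move keeps the guesses close to $r-u$. An error-correcting code then makes them equal.

### 4.1 Design of the Skeleton

Table 1 lists the parameters, all of which are integers.

Table 1. Parameters of the Skeleton

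| Notation | Meaning |
|---|---|
| $C\ge2$ and $d$ | Side and dimension of the grid |
| $m=C^d$ | Number of users, and of resources |
| $t$, a divisor of $d$ | Number of blocks in a request |
| $B=C^{2d/t}$ | Number of possible blocks |
| $k$ | Number of passes |
| $0\le\rho\le dC^2$ | Bound on the squared length of a move |
| $0\le\Delta\le d$ | Length of a syndrome |

Let $U$ and $R$ be copies of $\{0,\dots,C-1\}^d$. Divide the coordinates into $t$ groups of equal size, and write $z[s]$ for the part of a vector $z$ in group $s$. A *block* is a pair $(f,g)$ of vectors in $\{0,\dots,C-1\}^{d/t}$. We identify the request $(u,r)$ with its sequence of blocks $(u[1],r[1]),\dots,(u[t],r[t])$.

Let $p$ be the least prime greater than $\max(d,2C)$. The *syndrome* of $z\in\mathbb Z^d$ is

$$h(z)=\Big(\sum_{j=1}^d j^{\,l}z_j \bmod p\Big)_{0\le l<\Delta}\in\mathbb F_p^\Delta .$$

The map $h$ is additive, and any $\Delta$ columns of its matrix form an invertible Vandermonde matrix. Hence, if all entries of $e\in\mathbb Z^d$ have absolute value less than $p$, then

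$$e\neq0\ \text{ and }\ h(e)=0\quad\Longrightarrow\quad\|e\|^2>\Delta. \tag{1}$$

**Definition 4 (Skeleton).** The *skeleton* has the vertices $U$, $R$, and all tuples $(i,s,z,\sigma,\sigma',\nu)$ such that:

- $1\le i\le k$ and $0\le s\le t$, or $(i,s)=(k+1,0)$;
- the *position* $z$ lies in $\{0,\dots,k(C-1)\}^d$;
- $\sigma,\sigma'\in\mathbb F_p^\Delta$ and $\nu\in\{0,\dots,\rho\}$.

It has four kinds of edges.

- **Entry.** $u\to(1,0,ku,h(u),\sigma',0)$, for every $\sigma'$.
- **Read.** $(i,s-1,z,\sigma,\sigma',\nu)\to(i,s,z',\sigma,\sigma',\nu+\|g-f\|^2)$, for every block $(f,g)$ with $z[s]=kf+(i-1)(g-f)$ and $\nu+\|g-f\|^2\le\rho$. Here $z'[s]=kf+i(g-f)$, and $z'$ agrees with $z$ elsewhere. This edge *reads* $(f,g)$.
- **Check.** $(i,t,z,\sigma,\sigma',\nu)\to(i+1,0,z,\sigma,\sigma',0)$, provided that $h(z)=(k-i)\sigma+i\sigma'$.
- **Exit.** $(k+1,0,kr,\sigma,h(r),0)\to r$.

The position $z'$ stays in range because $z'[s]=(k-i)f+ig$. The number of vertices is at most

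$$n_0=2m+(k(t+1)+1)\,k^d m\,p^{2\Delta}(\rho+1). \tag{2}$$

### 4.2 Correctness of the Skeleton

Between its entry and exit edges, a path from $u$ to $r$ makes $k$ *passes*, each consisting of $t$ read edges and a check edge. We call the path *faithful* if every pass reads the blocks of $(u,r)$. Let $K$ be the set of requests that have at least one path and have only faithful paths.

**Lemma 3 (Faithful Paths).**

1. *If all passes of a path from $u$ to $r$ read the same sequence of blocks, the path is faithful.*
2. *If $\rho-\Delta\le\|r-u\|^2\le\rho$, then $(u,r)\in K$.*

*Proof.* For the first claim, let $(f,g)$ be the block read at step $s$ of every pass. Only step $s$ changes $z[s]$. The first pass therefore gives $kf=ku[s]$, and the last gives $kg=kr[s]$.

For the second claim, put $y=r-u$. Choose $\sigma'=h(r)$ and read the blocks of $(u,r)$ in every pass. The counter $\nu$ never exceeds $\|y\|^2\le\rho$. The position after pass $i$ is $(k-i)u+ir$, so every check succeeds. Thus a path exists.

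Now take any path from $u$ to $r$. Let $y_i$ be its change of position in pass $i$, and put $e_i=y_i-y$. The entry and exit edges give $\sigma=h(u)$, $\sigma'=h(r)$, and $\sum_i e_i=0$. The check edges give $h(y_i)=\sigma'-\sigma=h(y)$, so $h(e_i)=0$. The counter gives $\|y_i\|^2\le\rho\le\|y\|^2+\Delta$.

The entries of $e_i$ have absolute value at most $2C-2<p$. If $e_i\ne0$, then (1) yields

$$2\langle e_i,y\rangle=\|y_i\|^2-\|y\|^2-\|e_i\|^2<0 .$$

Since $\sum_i\langle e_i,y\rangle=0$, every $e_i$ is zero.

Pass $i$ therefore starts at $ku+(i-1)y$ and moves by $y$. The block $(f,g)$ that it reads at step $s$ satisfies $g-f=y[s]$ and $kf+(i-1)y[s]=ku[s]+(i-1)y[s]$. Hence $(f,g)=(u[s],r[s])$. □

## 5 PROGRAM: TURNING A KEY INTO A POLICY

We next run a computation along the skeleton. The graph describes the computation, and the policy supplies its key.

**Definition 5 (Keyed Program).** A *$k$-pass program* with key length $\lambda$ has a state set $Q$, a start state, and a set of accepting states. In pass $i$, it reads its input blocks $a_1,\dots,a_t$ in order, making the updates $q\leftarrow\mathrm{next}_{i,s}(q,a_s)$. It then reads bit $j=\mathrm{addr}_i(q)$ of the key $x\in\{0,1\}^\lambda$ and makes the update $q\leftarrow\mathrm{upd}_i(q,x_j)$. We set $F_x(a_1,\dots,a_t)=1$ if the state after $k$ passes is accepting, and $0$ otherwise.

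### 5.1 Embedding a Program

Along an unfaithful path, the program would see inconsistent inputs, and the resulting decision could leak the key. We prevent this by permitting every request that has such a path. The idea of making malformed queries uninformative is due to Angluin and Kharitonov [3].

**Lemma 4 (Embedding).** *Fix a skeleton and a $k$-pass program with $w$ states and key length $\lambda$. Let $\Lambda\ge\lambda$. In each of the following forms, there is an acyclic system graph of size $O(n_0wtB(B+\Lambda))$ that does not depend on the key. Under the stated policy, $A(u,r)=F_x(u,r)$ on $K$, and the other entries do not depend on the key.*

- ***Short-pattern form.*** *There are $2\lambda+1$ labels, $N=k(t+1)+2$, and the policy is $S_x^N$ for a set $S_x\subseteq L$.*
- ***Single-rule form.*** *The labels are $0$ and $1$, $N=k(t+\Lambda)+2$, and the only rule is $\phi_\xi=0\,(0^t\xi)^k\,0$. Here $\xi\in\{0,1\}^\Lambda$ is any string that begins with $x$.*

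*In both graphs, every path of length $N$ leads from a user to a resource.*

*Proof.* Replace each intermediate vertex $v$ of the skeleton by the vertices $(v,q,s^*,\chi)$. Here $q\in Q$, $1\le s^*\le t$, and $\chi$ is a block, *empty*, or *alarm*. Lift the edges as follows.

- An entry edge sets $q$ to the start state and $\chi$ to *empty*. It chooses any $s^*$, which then stays fixed.
- An edge that reads $a$ at step $s$ of pass $i$ applies $\mathrm{next}_{i,s}$. If $s=s^*$, it also updates $\chi$: *empty* becomes $a$, and a block other than $a$ becomes *alarm*. Otherwise $\chi$ is unchanged.
- A check edge becomes two edges, one for each $\beta\in\{0,1\}$. The edge for $\beta$ carries the *guard* $(\mathrm{addr}_i(q),\beta)$ and changes $q$ to $\mathrm{upd}_i(q,\beta)$.
- An exit edge is kept if $q$ is accepting or $\chi$ is *alarm*.

Given $x$, call an edge *open* if it has no guard or its guard $(j,\beta)$ satisfies $x_j=\beta$. For each $s^*$, a skeleton path from $u$ to $r$ has exactly one open lift up to its exit edge.

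If $(u,r)\in K$, no lift raises the alarm, and every open lift runs the program on $(u,r)$. So an open path reaches $r$ exactly when $F_x(u,r)=1$.

If $(u,r)\notin K$, there is either no skeleton path or an unfaithful one. In the first case, $r$ is never reached. In the second, Lemma 3(1) shows that some pass differs from the first pass at some step $s^*$. The open lift for this $s^*$ raises the alarm and reaches $r$, whatever the key.

For the short-pattern form, label each guarded edge by its guard and every other edge by $0$. Put $S_x=\{0\}\cup\{(j,x_j):1\le j\le\lambda\}$.

For the single-rule form, label each unguarded edge by $0$. Replace each edge with guard $(j,\beta)$ by a chain of $\Lambda$ steps. Step $j$ of the chain has only the label $\beta$, and every other step has both labels.

In either form, the paths that spell a rule correspond to the open paths from users to resources. Both graphs are layered, with $U$ as layer $0$ and $R$ as layer $N$. Before the chains are inserted, there are $O(n_0wtB)$ intermediate vertices, each with at most $B$ unguarded or two guarded outgoing edges. There are at most $n_0t$ entry edges. The size bound follows. □

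### 5.2 A Pseudorandom Program with Constantly Many Passes

The factor $k^d$ in (2) requires $k$ to be small compared with $C$. Concentration of distances requires $C$ to be small compared with $d$. We meet both requirements by keeping $k$ constant. For this, we apply the tree construction of Goldreich, Goldwasser, and Micali [16] to the local generator $P$. Applebaum and Raykov [4] give related constructions.

**Lemma 5 (Pseudorandom Program).** *Suppose Assumption 1 holds. Fix $t$ and put $k=c^t$. For every $\lambda$, there is a $k$-pass program with $O(\lambda)$ states and key length $\lambda$ that reads $t$ blocks, each with $\lambda$ possible values. For a uniform key, its table of $\lambda^t$ outputs is indistinguishable from uniform.*

*Proof.* Cut the output of $P$ into $\lambda$ strings of length $\lambda$, and write $P_a$ for the function giving the string indexed by block $a$. Define

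$$F_x(a_1,\dots,a_t)=\text{the first bit of } P_{a_1}(P_{a_2}(\cdots P_{a_t}(x)\cdots)).$$

The intermediate strings form a $\lambda$-ary tree of depth $t$ with root $x$. Working down from the root, replace the children of one internal node at a time by independent uniform strings. Each step replaces the output of $P$ on a uniform seed by a uniform string. There are polynomially many steps, and the final table is uniform. So the table is pseudorandom.

Bit $j$ of $P_a(\zeta)$ is a $c$-input gate $g_{a,j}$ applied to the bits of $\zeta$ at some addresses $\Gamma(a,j,1),\dots,\Gamma(a,j,c)$. Thus $F_x(a_1,\dots,a_t)$ is the value of a complete $c$-ary formula of depth $t$ whose leaves are key bits.

Use one pass for each leaf $(l_1,\dots,l_t)$. The pass starts with $j=1$. On reading $a_s$, it records $g_{a_s,j}$ as the gate at node $(l_1,\dots,l_{s-1})$ and sets $j\leftarrow\Gamma(a_s,j,l_s)$. At its end, it records $x_j$ at the leaf and resets $j$. The program accepts if the recorded formula evaluates to $1$. Its state consists of $j$ and a record with constantly many possible values. □

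## 6 WITNESS REQUEST: MEETING THE INPUT PROPERTIES

The second input property requires a denied request for every wrong pattern. We supply one request that matches *all* wrong patterns. The learner sees its paths, but finding the one pattern that they omit amounts to solving a hard system of equations. We make the solution unique by the isolation method of Valiant and Vazirani [25].

**Lemma 6 (Unique Hidden Solution).** *Suppose Assumption 1 holds, and put $\Lambda=\lambda+\lambda^2$. There is a distribution on systems $\Psi$ of $O(\lambda^3)$ equations in $\Lambda$ Boolean variables such that:*

1. *each equation involves at most $c$ variables or is linear over $\mathbb F_2$;*
2. *$\Psi$ has exactly one solution $\xi$; and*
3. *$(\Psi,x)\approx(\Psi,x')$, where $x$ consists of the first $\lambda$ bits of $\xi$, and $x'$ is uniform and independent of $\Psi$.*

*Proof.* Let $y$ be the output of $P$ on a uniform seed. Choose $\ell\in\{2,\dots,\lambda+2\}$, and then $M\in\mathbb F_2^{\ell\times\lambda}$ and $v\in\mathbb F_2^\ell$, uniformly and independently of $y$. Let $\psi$ be the system

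$$P(\zeta)=y,\qquad M\zeta=v$$

in the unknown $\zeta\in\{0,1\}^\lambda$.

For each $y$, one value of $\ell$ puts $\theta=|P^{-1}(y)|\,2^{-\ell}$ in $[1/4,1/2)$. Given $\ell$, the events $M\zeta=v$ have probability $2^{-\ell}$ and are pairwise independent. For that value of $\ell$, the solution is therefore unique with probability at least $\theta(1-\theta)\ge3/16$. Overall, it is unique with probability at least $3/(16(\lambda+1))$. Condition on this event.

Suppose a polynomial-size circuit solves the conditioned system with probability $\alpha$. Running it on the unconditioned system finds a preimage of $y$ with probability at least $3\alpha/(16(\lambda+1))$. A uniform string of length $\lambda^2$ has a preimage with probability at most $2^{\lambda-\lambda^2}$. Since $P$ is pseudorandom, $\alpha$ is negligible.

Take independent conditioned systems $\psi_1,\dots,\psi_\lambda$ in unknowns $\zeta_1,\dots,\zeta_\lambda$, and independent uniform vectors $\omega_1,\dots,\omega_\lambda$. Let $\Psi$ consist of these systems and the equations $x_j=\langle\omega_j,\zeta_j\rangle$ over $\mathbb F_2$, in the unknowns $(x,\zeta_1,\dots,\zeta_\lambda)$. The first two properties are immediate. For the third, replace the bits $x_j$ by uniform bits one at a time. Lemma 1 justifies each step, with the data for the other indices fixed as advice. □

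**Lemma 7 (Witness Request).** *Let $k,t$ be constants and $N=k(t+\Lambda)+2$. From $\Psi$, one can construct in polynomial time an acyclic graph of size $O(\lambda^5)$ with one user $u^*$ and one resource $r^*$. The request $(u^*,r^*)$ is matched by exactly the nonempty binary words of length at most $N$ other than $\phi_\xi$. Every path of length $N$ leads from $u^*$ to $r^*$.*

*Proof.* Divide a word of length $N$ according to the template $0(0^t\xi)^k0$. The word equals $\phi_\xi$ exactly when it passes all of the following $O(\lambda^3)$ tests:

- each position reserved for $0$ contains $0$;
- each position in a later copy of $\xi$ agrees with the corresponding position in the first copy;
- the first copy satisfies each equation of $\Psi$.

Each test depends on at most $c$ positions or is a parity. So the words that fail it are recognized by a layered automaton of constant width and length $N=O(\lambda^2)$. Identify all start vertices with $u^*$ and all accepting vertices of the last layer with $r^*$. Delete the other vertices of the last layer.

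For shorter words, add a chain $u^*=v_0,v_1,\dots,v_{N-2}$ and edges from each $v_i$ to $r^*$, all with both labels. □

## 7 FORMAL ANALYSIS OF THE LOWER BOUND

We now combine the three components. We first construct pseudorandom access matrices (Section 7.1), then derive the limits on learners and miners (Section 7.2), and finally compare our setting with that of [20] (Section 7.3).

### 7.1 Pseudorandom Access Matrices

**Theorem 1 (Almost All Requests Can Be Hidden).** *Suppose Assumption 1 holds, and let $0<\varepsilon<1$. For infinitely many $m$, there are distributions on instances with $m$ users, $m$ resources, and an acyclic graph of size at most $m^{1+\varepsilon}$ that hide $(1-o(1))m^2$ requests. They can be chosen in either of two forms.*

1. *There are two labels, the policy is one rule of length at most $m^\varepsilon$, and the input properties hold.*
2. *There are at most $m^\varepsilon$ labels, and the policy is $S^N$ for a hidden set $S\subseteq L$ and a constant $N$ depending on $\varepsilon$. In particular, it has a deterministic automaton with $N+2$ states.*

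*Proof.* Fix the constants

$$t=\lceil32/\varepsilon\rceil,\qquad k=c^t,\qquad C=k^{\lceil4/\varepsilon\rceil}.$$

Let $d$ tend to infinity through multiples of $t$. Put $m=C^d$ and $\lambda=B=m^{2/t}\le m^{\varepsilon/16}$. Since $m$ is polynomial in $\lambda$, indistinguishability has the same meaning for both parameters. Let $\mu$ be the mean of $\|r-u\|^2$ over uniform requests, and set

$$\Delta=\lceil d^{2/3}\rceil,\qquad\rho=\lfloor\mu+\Delta/2\rfloor .$$

*Number of hidden requests.* The quantity $\|r-u\|^2$ is a sum of $d$ independent variables in $[0,C^2]$. If it lies within $\Delta/2$ of $\mu$, then it lies in $[\rho-\Delta,\rho]$. Hoeffding's inequality and Lemma 3(2) give

$$|K|\ge\Big(1-2\exp\big(-d^{1/3}/(2C^4)\big)\Big)m^2=(1-o(1))m^2 .$$

*Size.* We have $k^d\le m^{\varepsilon/4}$ and $p^{2\Delta}=2^{O(d^{2/3}\log d)}=m^{o(1)}$. By (2), $n_0\le m^{1+\varepsilon/4+o(1)}$. Apply Lemma 4 to the program of Lemma 5, with $\Lambda=\lambda+\lambda^2$. The graph has size $O(n_0\lambda^4)\le m^{1+\varepsilon/2+o(1)}$.

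*Second form.* Use the short-pattern graph and a uniform key. There are $2\lambda+1\le m^\varepsilon$ labels, and $N$ is constant. The graph and the entries outside $K$ are fixed. The entries on $K$ are pseudorandom by Lemma 5.

*First form.* Draw $\Psi$ as in Lemma 6, and let $\xi$ be its solution. Take the disjoint union of the single-rule graph and the graph of Lemma 7, with the policy $\{\phi_\xi\}$. The rule has length $O(\lambda^2)=o(m^\varepsilon)$, and the added graph has size $O(\lambda^5)=o(m)$. Every request involving $u^*$ or $r^*$ is denied. The one extra user and resource do not affect the stated bounds.

The pair $(G,A|_K)$ is computed from $(\Psi,x)$ by a polynomial-size circuit. By Lemma 6, we may replace $x$ by a uniform key independent of $\Psi$, and hence of $G$. By Lemma 5, we may then replace the entries on $K$ by uniform bits. Thus $K$ is hidden.

The denied request $(u^*,r^*)$ gives the second input property. The first holds whenever some request is permitted. This fails with negligible probability, since $A|_K$ is pseudorandom, and we discard the instances where it fails. □

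Taking $\Delta=0$ lets us afford many more passes, at the cost of a smaller hidden set. This gives a version under Assumption 2, for which we do not claim the input properties.

**Theorem 2 (Hiding from Shallow Pseudorandom Functions).** *Suppose Assumption 2 holds, and let $0<\varepsilon<1$. For infinitely many $m$, there is a two-label acyclic graph with $m$ users, $m$ resources, and size at most $m^{1+\varepsilon}$ on which a distribution on single rules of length at most $m^\varepsilon$ hides at least $m^{2-\varepsilon}$ requests. If the function is subexponentially secure, the rule can have length $(\log m)^{O(1)}$ and hide $m^2/(\log m)^{O(1)}$ requests.*

*Proof.* By Lemma 2, $F_x(a)$ has a five-state branching program of polynomial length. Pad the program and the key so that both have length $k=\lambda=\kappa^{c'}$, for a constant integer $c'\ge1$. Put $C=k^{\lceil4/\varepsilon\rceil}$ and $t=d$, so that $B=C^2$. Encode each block by $2\lceil\log_2C\rceil$ bits, and pad requests with zeros to length $\kappa$. Both choices of $d$ below leave room for this when $\kappa$ is large.

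One pass can execute one instruction, whether it reads a request bit or a key bit. We thus have a $k$-pass program with five states.

Set $\Delta=0$, and let $\rho$ be the most frequent value of $\|r-u\|^2$. There are at most $dC^2$ values, so Lemma 3(2) gives $|K|\ge m^2/(dC^2)$. By (2) and Lemma 4 with $\Lambda=k\le C$, the single-rule graph has size $O(m^{1+\varepsilon/4}d^3C^7)$. The rule has length $O(dC^2)$.

For the first claim, take $d=\lceil14/\varepsilon\rceil$. Then $C^7\le m^{\varepsilon/2}$, which gives the stated bounds. Since $m$ is polynomial in $\kappa$, the values of $F_x$ on $K$ are pseudorandom.

For the second claim, take $d=\lfloor\kappa^{\gamma/2}\rfloor$. Then $d$ and $C$ are polylogarithmic in $m$, and $\log m=o(\kappa^\gamma)$. Subexponential security therefore covers all circuits of size polynomial in $m$, with advantage negligible in $m$. □

The rule length cannot be reduced to $O(\log m)$, because a learner could then test every binary rule against a small sample.

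### 7.2 Consequences for Learning and Mining

**Theorem 3 (Limits on Learners and Miners).** *Suppose that a family of distributions hides $K$. For each polynomial-time algorithm, the applicable statement below holds except with negligible probability.*

1. *A read-only learner that submits at most $q$ requests mispredicts at least $(|K|-q)/2-m\log m$ requests of $K$.*
2. *A miner does not output a correct hypothesis of fewer than $|K|-m$ bits.*
3. *Suppose that a read-only learner submits at most $q$ requests and $q'$ equivalence queries, each answered by the first mispredicted request, if there is one. Its output is incorrect if $q+q'\lceil\log_2(m^2+1)\rceil<|K|-m$.*

*Proof.* A polynomial-size circuit can reconstruct $A$ from $A|_K$, simulate the algorithm, and test the statement. It therefore suffices to prove each statement when the entries on $K$ are independent uniform bits. Fix $G$ and the algorithm's random choices.

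For the first statement, condition on all answers received. At least $|K|-q$ entries of $K$ remain independent and uniform, while the predictions for them are fixed. By Hoeffding's inequality, the statement fails with probability at most $\exp(-2\log^2m)$.

For the second, there are fewer than $2^{|K|-m}$ hypotheses of the stated length. Each is correct with probability at most $2^{-|K|}$.

For the third, the output is determined by the concatenated answers, which have fewer than $|K|-m$ bits. The same count applies. □

**Corollary 1 (Exhaustive Exploration Is Asymptotically Optimal).** *Under Assumption 1, consider either form of Theorem 1 and a fixed $0\le\eta<1/2$. A polynomial-time read-only learner that predicts a $1-\eta$ fraction of the decisions with constant probability needs $(1-2\eta-o(1))m^2$ requests. A polynomial-time miner needs $(1-o(1))m^2$ bits to reproduce the access matrix.*

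*Proof.* Substitute $|K|=(1-o(1))m^2$ in Theorem 3. □

Some complexity assumption is necessary. If P = NP, a learner could find a policy of the promised form consistent with a small random sample, and that policy would generalize [8].

### 7.3 Relation to the Black-Box Framework

*Intermediate entities.* In [20], every entity is a user or a resource. We may assign our intermediate entities to either class. All additional requests are then denied, because every rule has length $N$ and only the original requests have paths of that length. Under this convention, exact learning needs $(1-o(1))m^2\ge|V|^{2-2\varepsilon}$ requests. The fraction $1-o(1)$ and the accuracy in Corollary 1 refer to the original $m^2$ requests.

*The equivalence oracle.* The oracle of [20] returns a misclassified *pattern*. On the empty hypothesis in the first form of Theorem 1, it would return the rule itself. By Theorem 3(2), no polynomial-time procedure can supply this answer, even from the complete matrix. This does not contradict [20], whose implementation tabulates patterns and can take time exponential in $N$.

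*The two forms.* The first form has the input properties, and the second has constant $N$. They cannot be merged. If the input properties hold and all patterns can be listed efficiently, a miner can keep exactly those that match some request and no denied request. It can then minimize their automaton and so compress the matrix. We do not determine the number of requests needed when both conditions hold.

## 8 LEARNING WITH FEWER REQUESTS

We give two conditions under which exhaustive exploration can be avoided. Neither result needs a cryptographic assumption, the input properties, or an equivalence oracle.

### 8.1 Graphs with Few Paths

Let $\Pi$ be the set of paths of length at most $N$ from users to resources, and suppose $W=|\Pi|\ge1$. It can be listed in time polynomial in $|G|$, $N$, and $W$, by extending only those paths that can still reach a resource within the length bound. We first show that these paths are assembled from few pieces.

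**Lemma 8 (Splitting Paths).** *Each path in $\Pi$ can be split into a head and a tail so that the total number of distinct heads and tails is*

$$\tau\le|U|+1+2\sqrt{N|E|W}.$$

*The splitting takes time polynomial in $|G|$, $N$, and $W$.*

*Proof.* Put $T=\sqrt{NW/|E|}$. Call a nonempty path *heavy* if it is a prefix of more than $T$ members of $\Pi$. The head of a member of $\Pi$ is its longest heavy prefix, or its initial vertex if it has none. There are at most $W/T$ heavy paths of each length. So there are at most $|U|+NW/T$ heads.

Fix an edge $e$ with which some tail begins, and let $\alpha$ be a shortest head preceding such a tail. Every tail beginning with $e$ can be appended to $\alpha$ to give a member of $\Pi$. Since $\alpha e$ is not heavy, there are at most $T$ such tails. Counting the empty tail once, there are at most $1+|E|T$ tails. □

**Theorem 4 (Learning with Few Paths).** *Let the policy consist of the nonempty words of length at most $N$ accepted by a nondeterministic automaton with at most $n$ states, where $n$ is known. Let $\mathcal D$ be a distribution on requests that each have at most $b\ge1$ paths in $\Pi$. From*

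$$q=O\!\left(\frac{n^2b^2\big(|U|+\sqrt{N|E|W}\big)+\log(2/\delta)}{\eta^2}\right)$$

*independent requests drawn from $\mathcal D$, a learner finds a predictor with error at most $\eta$ under $\mathcal D$, with probability at least $1-\delta$. It does not change $G$, and it runs in time polynomial in $|G|$, $N$, $W$, $n$, and $q$.*

*Proof.* Split the paths as in Lemma 8. For a symmetric matrix $X$ indexed by the disjoint union of the heads and the tails, define

$$g_X(u,r)=\sum_{\pi\in\Pi\text{ from }u\text{ to }r}X_{\mathrm{head}(\pi),\,\mathrm{tail}(\pi)} .$$

Let $\mathcal X$ be the set of positive semidefinite matrices with diagonal entries at most $2n$. The learner finds $X\in\mathcal X$ with $g_X\ge3/4$ on the permitted samples and $g_X\le1/4$ on the denied samples. It predicts permission when $g_X\ge1/2$.

*Feasibility.* Associate with each head the indicator vector of the automaton states reachable by reading its labels. Associate with each tail the indicator vector of the states from which its labels are accepted. The Gram matrix $X^*$ of these vectors has diagonal entries at most $n$. Moreover, $g_{X^*}$ is at least $1$ on permitted requests and is $0$ on denied requests.

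The function $g_X$ uses only off-diagonal entries. So the feasible region, which is bounded, contains the Frobenius ball of radius $1/(4b)$ about $X^*+I/2$. The ellipsoid method therefore finds a feasible point in polynomial time.

*Generalization.* Fix sampled requests $a_1,\dots,a_q$ and signs $\theta_1,\dots,\theta_q\in\{-1,1\}$. Write

$$\sum_i\theta_i\,g_X(a_i)=\sum_{\alpha,\beta}Z_{\alpha\beta}X_{\alpha\beta},$$

where $\alpha$ ranges over heads, $\beta$ ranges over tails, and $Z$ does not depend on $X$. Every $X\in\mathcal X$ is a Gram matrix of vectors of squared norm at most $2n$. Grothendieck's inequality, whose constant is less than $2$, bounds the right side by

$$4n\max_{f\in\{-1,1\}^\tau}\sum_{\alpha,\beta}Z_{\alpha\beta}f_\alpha f_\beta .$$

For a fixed $f$, the inner sum is $\sum_i\theta_ic_i$ with fixed coefficients $|c_i|\le b$. For uniform signs, the expected maximum of $2^\tau$ such sums is at most $b\sqrt{2q\tau}$. So the class $\{g_X:X\in\mathcal X\}$ has Rademacher complexity at most $\mathcal R=4nb\sqrt{2\tau/q}$.

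By the margin bound of [6], with probability at least $1-\delta$, every member that classifies the sample correctly with margin $1/4$ has error $O(\mathcal R+\sqrt{\log(2/\delta)/q})$. The stated value of $q$ makes this at most $\eta$. □

**Example 1 (The Sizes of Theorem 1).** Let $|U|=|R|=m$, $|G|\le m^{1+\varepsilon}$, and $n,N=O(m^\varepsilon)$. If every request has at most $m^\varepsilon$ paths, then $W\le m^{2+\varepsilon}$. For constant $\eta$ and $\delta$, Theorem 4 uses $O(m^{3/2+6\varepsilon})$ requests and polynomial time. For small $\varepsilon$, no construction as in Theorem 1 can therefore avoid requests with many paths.

### 8.2 Learners That Can Create Relationships

The read-only restriction is also essential, as an elementary prefix search shows.

**Proposition 1 (Learning with Test Graphs).** *Suppose that the learner knows $L$ and $N$ and may submit requests on graphs of its own choice. A policy whose rules have total length $\ell$ can be learned exactly with at most $2|L|(\ell+1)$ requests, each on a graph with at most $N+1$ entities.*

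*Proof.* A single path spelling $\phi$ tests whether $\phi$ is a rule. For $|\phi|<N$, take a path spelling $\phi$ from the user to a vertex $v_{|\phi|}$. Continue it through $v_{|\phi|+1},\dots,v_{N-1}$, and join each of $v_{|\phi|},\dots,v_{N-1}$ to the resource. Put every label on these additional steps. This graph tests whether $\phi$ is a proper prefix of a rule.

Starting from the empty word, apply these tests to every one-letter extension of each proper prefix found. At most $\ell+1$ words are extended. □

The single rule in Theorem 1 is thus found with $O(m^\varepsilon)$ requests once the learner can create relationships.

## 9 CONCLUSION

We determined the worst-case request cost of efficient read-only ReBAC learning up to a $1-o(1)$ factor, assuming local pseudorandom generators. Almost the entire access matrix must be explored, even for one rule on a graph of size $m^{1+\varepsilon}$ that has the input properties. The same instances defeat compression by polynomial-time miners in every efficiently evaluable policy language. A guarantee of savings must therefore use something beyond a short policy, a sparse graph, and the input properties. Few paths per request suffice for approximate learning, and the ability to create relationships suffices for exact learning of rule lists.

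Our lower bounds are asymptotic, have large constants, and use constructed graphs, so they do not predict performance on a particular deployed system. We leave open whether the exponent $3/2$ in Example 1 is optimal, and whether Theorem 1 follows from one-way functions alone.
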